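\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,framed}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PFS}{\mathrm{PFS}}
\newcommand{\EOC}{\mathrm{EOC}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\hb}{{\hat b}}
\newcommand{\hc}{{\hat c}}

\begin{document}

\begin{center}
{\Large Sharp Convergence Rates of Optimal Computing Budget Allocation\\[3pt] Algorithms with Unknown Variances}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Optimal computing budget allocation (OCBA) is a standard method for selecting the best of $k$ simulated designs. In practice it is run with sample variances, starting from $n_0$ samples per design. How fast its probability of false selection (PFS) then decreases in the budget $n$ has been an open problem. In this paper, we answer this question for the original OCBA algorithm and two of its fully sequential versions, under a class of sub-Gaussian distributions that includes the Gaussian ones. If $k\ge3$ and the means are distinct, PFS is asymptotic to an explicit constant times $n^{-(n_0-1)/2}$. If any two inferior designs tie, PFS decreases only as a power of $\log\log n$. In the slippage configuration, its order for the two sequential versions is exactly $(\log\log n)^{-(n_0-1)/2}$. These orders follow from upper and lower bounds that hold for every $n$ and $n_0$. Last, we show that two modifications of OCBA that were proposed for cumulative regret have regret $n^{1-o(1)}$, even with known variances.
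\end{abstract}

\section{Introduction}\label{sec1}

Production lines, hospitals, supply chains and other discrete-event dynamic systems can often be evaluated only by simulation. A basic task is to find, with a limited number of samples, the design with the largest mean among finitely many candidates. This task is called ranking and selection (R\&S) or best arm identification. Ordinal optimization \cite{ho} exploits the fact that ordering the designs is easier than estimating them. With light tails and fixed positive sampling proportions, the probability of false selection (PFS) decreases exponentially in the budget, and so does the expected opportunity cost (EOC). A third measure, the cumulative regret (CR), charges for every sample of an inferior design.

R\&S has been approached by indifference-zone procedures \cite{kim}, value of information procedures \cite{frazier} and optimal computing budget allocation (OCBA). In the OCBA approach, Chen et al.\ \cite{chen2000} and Glynn and Juneja \cite{glynn} derived conditions for a good allocation in terms of the true means and variances. An OCBA algorithm collects $n_0$ samples from each design and then follows these conditions, using sample means and sample variances in place of the true values \cite{chen2011,gao}. Such algorithms perform well in experiments \cite{branke}.

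Much less is known about their PFS. Li and Gao \cite{ligao} studied two algorithms, OCBA-1 and OCBA-2, with known variances. They suggested that PFS may decrease polynomially when the variances are estimated, and left the rates and the upper and lower bounds in that case as open questions. They also asked for an extension to sub-Gaussian samples. The best quantitative result that we know is due to Wu and Zhou \cite{wu}. They observed that a small initial sample variance can stop a design from being sampled, and proved $\PFS\ge cn^{-(k-1)(n_0-1)}$ for the original algorithm and for a sequential version called OCBA-D. Their upper bound uses only the initial samples, and is stated for $n_0$ proportional to $n$.

Recently, Li and Wan \cite{liwan} proved that no consistent procedure that tracks the Glynn--Juneja allocation on all Gaussian instances with unknown variances has exponentially decreasing PFS. They obtained the same conclusion with known variances when inferior designs tie. Jourdan et al.\ \cite{jourdan} had earlier noted that ties impair exploration in a related top-two algorithm. Other limits on adaptive allocation appear in \cite{degenne,goldberger}. None of these results identifies the rate of an OCBA algorithm with sample variances, or gives a rate of decrease for its PFS when $n_0$ is fixed. Our contributions are as follows.
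\begin{itemize}
\item We prove matching finite-sample upper and lower bounds on PFS and EOC of OCBA-D and OCBA-2, for every configuration of means with a unique best design, every budget and every $n_0$. The same bounds hold for the original algorithm, except in one case of ties where they differ in the power of $\log\log n$. The lower bounds also hold for OCBA-1.
\item We show that the rate is polynomial exactly when all means are distinct. For $k\ge3$ it is then $n^{-(n_0-1)/2}$, and we find the exact leading constant. A single tie, even between the two worst designs, slows the rate to a power of $\log\log n$.
\item We show that the two algorithms proposed in \cite{ligao} for CR have almost linear regret.
\end{itemize}

Section \ref{sec2} describes the algorithms and the measures. Section \ref{sec3} presents the results on PFS and EOC, Section \ref{sec4} treats CR, and Section \ref{sec5} concludes. All proofs are in the appendix.

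\section{Problem Statement}\label{sec2}

\subsection{Optimality Conditions}

We use the following notation.
\begin{center}
\begin{tabular}{ll}
$k$ & number of designs, $k\ge2$;\\
$n_0$, $\nu$ & initial sample size $n_0\ge2$, and $\nu=n_0-1$;\\
$n$ & budget, $n\ge kn_0$;\\
$X_{i,l}$ & the $l$-th sample of design $i$, with mean $\mu_i$ and variance $\sigma_i^2$;\\
$\bar X_i(r)$, $S_i^2(r)$ & sample mean and unbiased sample variance of $X_{i,1},\dots,X_{i,r}$.
\end{tabular}
\end{center}
The designs are labeled so that $\mu_1>\mu_2\ge\dots\ge\mu_k$. All samples are independent. Those of design $i$ have a continuous and strictly positive density $f_i$ on $\mathbb R$, and for some $A\geq1$,
\begin{equation}\label{dens}
f_i(x)\le Ae^{-x^2/A}\qquad\text{for all }x\text{ and }i.
\end{equation}
Gaussian distributions and their finite mixtures satisfy these assumptions.

The conditions of \cite{chen2000} give design $i$ the proportion $\beta_i/B$ of the budget, where
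\begin{equation}\label{chen}
\beta_i=\frac{\sigma_i^2}{(\mu_1-\mu_i)^2}\quad(i\ne1),\qquad
\Big(\frac{\beta_1}{\sigma_1}\Big)^2=\sum_{i\ne1}\Big(\frac{\beta_i}{\sigma_i}\Big)^2,\qquad B=\sum_i\beta_i .
\end{equation}
The Gaussian conditions of \cite{glynn} define positive proportions $\alpha_i$ with sum one, and a number $\eta$, as the unique solution of
\begin{equation}\label{gj}
\Big(\frac{\alpha_1}{\sigma_1}\Big)^2=\sum_{i\ne1}\Big(\frac{\alpha_i}{\sigma_i}\Big)^2,\qquad
\frac{(\mu_1-\mu_i)^2}{\sigma_i^2/\alpha_i+\sigma_1^2/\alpha_1}=\eta\quad(i\ne1).
\end{equation}

\subsection{Algorithm Description}

We number the iterations $t=kn_0,kn_0+1,\dots$. Let $N_i^{(t)}$ be the number of samples of design $i$ at the start of iteration $t$. We usually omit the superscript. Put $\hat\mu_i=\bar X_i(N_i)$ and $\hat\sigma_i=S_i(N_i)$. The \emph{leader} is $\hb=\arg\max_i\hat\mu_i$, and $\delta_i=\hat\mu_\hb-\hat\mu_i$. The estimated form of (\ref{chen}) is
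\begin{equation}\label{plug}
\hat\beta_i=\frac{\hat\sigma_i^2}{\delta_i^2}\quad(i\ne\hb),\qquad
\Big(\frac{\hat\beta_\hb}{\hat\sigma_\hb}\Big)^2=\sum_{i\ne\hb}\Big(\frac{\hat\beta_i}{\hat\sigma_i}\Big)^2,\qquad
\hat\alpha_i=\frac{\hat\beta_i}{\sum_j\hat\beta_j}.
\end{equation}
We also write
\[
W_i=\frac{N_i}{\hat\sigma_i},\qquad Y_i=\frac{N_i}{\hat\beta_i},\qquad
Z_i=\frac{\delta_i^2}{\hat\sigma_i^2/N_i+\hat\sigma_\hb^2/N_\hb}\quad(i\ne\hb).
\]
Note that $Z_i\le Y_i$. Almost surely, all these quantities are well defined in all iterations.

\begin{framed}
\noindent\textbf{OCBA Algorithms with Sample Variances}
\begin{itemize}
\item[1:] Take $n_0$ samples from every design and set $t=kn_0$.
\item[2:] \textbf{WHILE} $t<n$ and $\sum_iN_i<n$, apply the chosen rule, update the estimates, and increase $t$ by one.
\begin{itemize}
\item[] \textbf{OCBA} \cite{chen2000}: sample each design $i$ up to $\max\{N_i,\lfloor(t+1)\hat\alpha_i\rfloor\}$.
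\item[] \textbf{OCBA-D} \cite{wu}: take one sample of $\arg\min_iY_i$.
\item[] \textbf{OCBA-1} \cite{chen2011}: take one sample of $\arg\max_i\{(t+1)\hat\alpha_i-N_i\}$.
\item[] \textbf{OCBA-2} \cite{gao}: take one sample of $\hb$ if $W_\hb^2<\sum_{i\ne\hb}W_i^2$, and otherwise one sample of $\arg\min_{i\ne\hb}Z_i$.
\end{itemize}
\item[3:] Select the leader.
\end{itemize}
\end{framed}

The first two rules are stated as in \cite{wu} and the last two as in \cite{ligao}, all with budget increment one. Ties in the rules may be broken arbitrarily. Let $\tau$ be the value of $t$ at termination. The last three rules have $\sum_iN_i^{(t)}=t$ and $\tau=n$. The first may spend samples faster, but $N_i^{(t)}\le t$ always holds, so $n/k\le\tau\le n$. The rules do not depend on $n$, and in the proofs we let them continue after $\tau$ when convenient.

\subsection{Performance Measures}

For budget $n$, the three measures are
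\[
\PFS_n=\PP\big(\hb^{(\tau)}\ne1\big),\qquad
\EOC_n=\mathbb E\big[\mu_1-\mu_{\hb^{(\tau)}}\big],\qquad
\CR_n=\sum_i(\mu_1-\mu_i)\,\mathbb E\big[N_i^{(\tau)}\big].
\]
Since $(\mu_1-\mu_2)\PFS_n\le\EOC_n\le(\mu_1-\mu_k)\PFS_n$, bounds on the order of PFS also apply to EOC.

\section{Rate Analysis of the OCBA Algorithms}\label{sec3}

We first define the quantity that governs the rate and state three lemmas. We then present the two main theorems. Throughout, $C$ and $c$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $f_1,\dots,f_k$, and not on $n$ or $n_0$. We write $a_n\cong b_n$ if $a_n/b_n\to1$.

\begin{definition}
If the means are not all distinct, let $m\ge1$ be the number of designs above the highest tie, and let $g\ge2$ be the number of designs in that tie. Thus $\mu_1>\dots>\mu_m>\mu_{m+1}=\dots=\mu_{m+g}$. Define
\[
\rho=\begin{cases}
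n_0/n,& k=2,\\[2pt]
(n_0/n)^{1/2},& k\ge3\text{ and all means are distinct},\\[2pt]
\Big(\dfrac{n_0}{n_0+\log\log n}\Big)^{m/2},&\text{some means are equal}.
\end{cases}
\]
\end{definition}

The first lemma bounds the chance that a sample variance is too small.

\begin{lemma}\label{small}
There are constants $C$ and $\theta\in(0,1)$ such that, for $\kappa\in\{1,2\}$ and $\Lambda>0$, the event
\[
F_i^\kappa(\Lambda)=\big\{S_i^2(r)\le(r/\Lambda)^\kappa\big(1+\bar X_i(r)^2\big)\text{ for some }n_0\le r\le\theta\Lambda\big\}
\]
has probability at most $2(Cn_0/\Lambda)^{\kappa\nu/2}$.
\end{lemma}

The second lemma is deterministic and is the main tool for the upper bounds. It finds an iteration in which two well-sampled designs force a lower bound on $Y_i$ for every poorly sampled design. It does not require the allocation to converge. Fix $s\ge1$ such that $[\sigma_i/2,2\sigma_i]\subset[1/s,s]$ for all $i$.

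\begin{lemma}\label{level}
There is $a\in(0,1)$, depending only on $k$ and $s$, with the following property. Run OCBA, OCBA-D or OCBA-2, and let $T$ be an integer with $aT\ge n_0$. Call a design \emph{large} when $N_i\ge aT$ and \emph{small} otherwise. Suppose that in every iteration $t\le T$,
\begin{itemize}
\item[(a)] large designs have $1/s\le\hat\sigma_i\le s$, and small designs have $W_i\le saT$;
\item[(b)] if the leader is large, it has the smallest label among the large designs.
\end{itemize}
Then in some iteration $t\in[aT,T)$, the leader and another design $\hc$ are both large, and
\[
Y_i\ge a^2T\delta_\hc^2\qquad\text{for every small design }i.
\]
\end{lemma}

The third lemma shows that chance fluctuations separate even tied designs at some time scale.

\begin{lemma}\label{window}
Let $a$ be as in Lemma \ref{level}. There is $c_2\in(0,1]$ such that the following holds for all large $n$, with $q=\lfloor c_2\log\log n\rfloor$. With probability at least $1-1/\log n$, there is an integer $T\in[n^{1/4},n^{1/2}]$ such that
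\begin{equation}\label{sep}
\bar X_i(r)-\bar X_j(r')\ge\sqrt{q/T}\qquad\text{for all }i<j\text{ and all }r,r'\in[aT,T].
\end{equation}
\end{lemma}

\begin{theorem}\label{main}
There is a constant $C$ such that the following statements hold for all $n_0\ge2$ and $n\ge kn_0$.
\begin{itemize}
\item[(i)] For OCBA, OCBA-D and OCBA-2, $\ \PFS_n\le(C\rho)^{n_0-1}$.
\item[(ii)] For OCBA-D, OCBA-1 and OCBA-2, $\ \PFS_n\ge(\rho/C)^{n_0-1}$. This also holds for OCBA, with $m$ replaced by $m+g-2$ when there are ties.
\end{itemize}
\end{theorem}

For fixed $n_0$, Theorem \ref{main} gives the following exact orders for OCBA-D and OCBA-2. They are also exact for OCBA, except possibly when $g\ge3$.
\begin{center}
\begin{tabular}{ll}
\toprule
Configuration & Order of $\PFS_n$ and $\EOC_n$\\
\midrule
two designs & $n^{-(n_0-1)}$\\
three or more designs with distinct means & $n^{-(n_0-1)/2}$\\
$m$ designs above the highest tie & $(\log\log n)^{-m(n_0-1)/2}$\\
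\bottomrule
\end{tabular}
\end{center}
The lower bound of \cite{wu} is therefore sharp only for $k=2$. For $k=10$ and $n_0=5$, the values used in the experiments of \cite{ligao}, that bound has order $n^{-36}$, whereas the true order with distinct means is $n^{-2}$. In the slippage configuration $\mu_1>\mu_2=\dots=\mu_{10}$, the order for OCBA-D and OCBA-2 is $(\log\log n)^{-2}$.

The three cases have a common explanation. The initial standard deviation of a design is below $w$ with probability of order $w^\nu$. With two designs, the share of design 1 is proportional to $\hat\sigma_1$, so it is neglected when $w$ is of order $1/n$. With a third design, its share is proportional to $\hat\sigma_1^2$, and $w$ of order $n^{-1/2}$ suffices. When two tied designs hold the top two places, they absorb the budget, while their statistic $Z_i$ stays $O(\log\log n)$ by the law of the iterated logarithm. Then $w$ of order $(\log\log n)^{-1/2}$ suffices, but it is needed for each of the $m$ better designs.

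\begin{remark}
Since $C$ does not depend on $n_0$, Theorem \ref{main} also quantifies the benefit of a growing initial sample. For $k\ge3$, distinct means and any $n_0=o(n)$, the three algorithms in (i) satisfy
\[
\log(1/\PFS_n)\cong\frac{n_0-1}{2}\log\frac{n}{n_0}.
\]
With ties, $\log(1/\PFS_n)\le C(n_0+\log\log n)$ for all four algorithms. \hfill$\square$
\end{remark}

When the means are distinct, we can also identify the leading constant.

\begin{theorem}\label{exact}
Let $k\ge3$, let the means be distinct, and fix $n_0$. Compute $B$, $\eta$ and $\alpha_2$ from (\ref{chen}) and (\ref{gj}) for the reduced problem that consists of designs $2,\dots,k$, in which design $2$ is the best. With $d=\max\{\mu_2-x,0\}$, put
\[
\psi(x)=\begin{cases}
(n_0+1)Bd^2&\text{for OCBA},\\
n_0Bd^2&\text{for OCBA-D},\\
n_0\max\{d^2/\eta-\sigma_2^2/\alpha_2,\,0\}&\text{for OCBA-2}.
\end{cases}
\]
Then the following statements hold as $n\to\infty$.
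\begin{itemize}
\item[(i)] $\displaystyle \PFS_n\cong n^{-\nu/2}\,\frac{\sqrt{n_0}\,(\pi\nu)^{\nu/2}}{\Gamma(\nu/2+1)}\int_{-\infty}^{\mu_2}f_1(x)^{n_0}\,\psi(x)^{\nu/2}\,dx$.
\item[(ii)] $\EOC_n\cong(\mu_1-\mu_2)\,\PFS_n$.
\end{itemize}
\end{theorem}

For Gaussian samples, (i) becomes
\[
\PFS_n\cong\frac{1}{\Gamma(\nu/2+1)}\Big(\frac{\nu}{2\sigma_1^2n}\Big)^{\nu/2}\,\mathbb E\Big[\psi\big(\bar X_1(n_0)\big)^{\nu/2}\Big].
\]
The proof also describes a typical false selection. The best design receives no sample after its first $n_0$, and the algorithm correctly solves the problem formed by the other designs. This is why the constant involves the reduced problem. The constant tends to infinity as $\mu_3$ approaches $\mu_2$, in agreement with the slower rate at a tie.

\begin{remark}\label{known}
Ties are harmful with known variances too. For Gaussian samples with known variances and any tie, the proof of Theorem \ref{main}(ii) gives $\PFS_n\ge e^{-Cn_0}(\log n)^{-C}$ for all four algorithms. Hence the exponential rates stated in Theorems 3.3 and 3.4 of \cite{ligao} fail on these instances, in line with \cite{liwan}. The argument in \cite{ligao} evaluates Gaussian tails as if the sample sizes were fixed in advance, which leaves out the paths on which the best design is neglected. \hfill$\square$
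\end{remark}

\section{The Modified Algorithms under Cumulative Regret}\label{sec4}

Li and Gao \cite{ligao} combined OCBA-1 and OCBA-2 with the Epsilon-Greedy Algorithm \cite{auer}. The resulting algorithms are called OCBA-1-UM and OCBA-2-UM. In step $u=0,1,\dots$ after initialization, they draw an independent uniform variable $U_u$ on $[0,1]$. If $u=0$ or $U_u\le h_u/u$, they follow the rule of OCBA-1 or OCBA-2. Otherwise they sample the leader. Here
\[
h_u=\Big(\sum_{i\ne\hb}\frac{\delta_i}{\widehat{\rm kl}_i}\Big)\frac{\sum_{i\ne\hb}N_i}{\sum_{i\ne\hb}\delta_iN_i},\qquad
\widehat{\rm kl}_i=\frac{\delta_i^2+\hat\sigma_i^2}{2\hat\sigma_\hb^2}+\log\frac{\hat\sigma_\hb}{\hat\sigma_i}-\frac12,
\]
with $\hat\sigma_i=\sigma_i$ if the variances are known.

\begin{theorem}\label{um}
Fix $n_0$. For OCBA-1-UM and OCBA-2-UM, with either known or sample variances, $\PFS_n=n^{-o(1)}$ and $\CR_n=n^{1-o(1)}$.
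\end{theorem}

Thus these algorithms do not attain the logarithmic regret of Lai and Robbins \cite{lai}, contrary to Theorem 4.2(iii) of \cite{ligao}. The reason is that an overestimated gap lowers the exploration probability, so the estimate may go uncorrected for a long time. Almost sure limits of $N_i^{(t)}/\log t$ therefore do not determine the growth of $\mathbb E[N_i^{(t)}]$.

\section{Conclusions}\label{sec5}

We have determined how fast OCBA, OCBA-D and OCBA-2 converge when they use sample variances. With distinct means, PFS is polynomial in the budget, and for $k\ge3$ its exponent depends only on the initial sample size. With any tie, PFS decreases as a power of $\log\log n$. These rates do not depend on the samples being Gaussian. The constants depend on the instance and can be very small, so the results are compatible with the good performance observed at moderate budgets.

Two cases remain incomplete. For OCBA-1 we have proved only the lower bounds. For the original OCBA with three or more designs in the highest tie, our two bounds have different powers of $\log\log n$.

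\appendix
\renewcommand\thesection{A.\arabic{section}}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

\section{Proof of Lemma \ref{small}}

Write the first $r$ samples of design $i$ as $x\mathbf 1+v$ with $v\perp\mathbf 1$. Then $\bar X_i(r)=x$ and $(r-1)S_i^2(r)=|v|^2$. The volume element is $\sqrt r\,dx\,dv$, and by (\ref{dens}) the joint density is at most $A^re^{-rx^2/A}$. A ball of radius $\sqrt{dy}$ in $\mathbb R^d$ has volume
\begin{equation}\label{ball}
\frac{(\pi dy)^{d/2}}{\Gamma(d/2+1)}\le(2\pi ey)^{d/2}.
\end{equation}
The function $(1+x^2)^{1/2}e^{-x^2/A}$ is bounded. Hence there is $C\ge1$ such that, for all $r\ge2$ and $y>0$,
\begin{align*}
\PP\big(S_i^2(r)\le y(1+\bar X_i(r)^2)\big)
&\le\sqrt rA^r(2\pi ey)^{\frac{r-1}2}\int(1+x^2)^{\frac{r-1}2}e^{-rx^2/A}dx\\
&\le(Cy)^{\frac{r-1}2}.
\end{align*}
So $\PP(F_i^\kappa(\Lambda))\le\sum_{n_0\le r\le\theta\Lambda}(Cr/\Lambda)^{\kappa(r-1)/2}$. The ratio of consecutive terms is at most $(eC\theta)^{\kappa/2}$, which is at most $1/2$ for $\theta=1/(4eC)$. \hfill$\square$

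\section{Proof of Lemma \ref{level}}

We take $a$ small enough, in terms of $k$ and $s$, for each of the finitely many comparisons below.

\textbf{OCBA-D and OCBA-2.} Both rules have the following properties.
\begin{itemize}
\item[(P1)] If the leader is sampled, then $W_\hb^2\le\sum_{i\ne\hb}W_i^2$.
\item[(P2)] If $\hc\ne\hb$ is sampled, then $W_\hc\le W_\hb$, and $Z_\hc\le Y_i$ for all $i\ne\hb$.
\end{itemize}
For OCBA-2 they follow from the rule and $Z_i\le Y_i$. For OCBA-D they follow from $W_i=Y_i\hat\beta_i/\hat\sigma_i$, equation (\ref{plug}) and the minimality of $Y_i$ at the sampled design.

Suppose that a non-leader $\hc$ with $N_\hc>s^2aT$ is sampled in an iteration $t<T$. Then $t\ge aT$, and $W_\hb\ge W_\hc>saT$, so the leader is large by (a). By (P2), every small design satisfies
\[
Y_i\ge Z_\hc\ge\frac{aT\delta_\hc^2}{2s^2}\ge a^2T\delta_\hc^2 ,
\]
as required.

We show that such an iteration exists. Assume otherwise, and put $M_0=2s^2aT$. Up to the first time that a design is large, all counts are at most $M_0$. Afterwards, the smallest label $j$ of a large design is nonincreasing. Split the remaining iterations before $T$ into at most $k$ phases on which $j$ is constant.

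Consider a phase at whose start all counts are at most $M$, where $M\ge M_0$. By (b), a design $i\ne j$ is never a large leader in this phase. It is therefore sampled only when $N_i\le s^2aT$. Its count stays at most $M$, and $W_i\le sM$ by (a). Design $j$ is sampled only when $N_j\le s^2aT$ or, by (P1), when $N_j\le sW_j\le s^2\sqrt kM$. So all counts are at most $2s^2\sqrt kM$ at the end of the phase. It follows that
\[
T=\sum_iN_i^{(T)}\le k\big(2s^2\sqrt k\big)^k\,2s^2aT,
\]
which is false for small $a$.

\textbf{OCBA.} Small designs are sampled in at most $kaT$ iterations. Hence there is an iteration $t\in[T/2,T)$ in which no small design is sampled. In that iteration, each small design has $(t+1)\hat\alpha_i<N_i+1$, so
\begin{equation}\label{share}
\hat\alpha_i\le4N_i/T\le4a,\qquad \hat\alpha_i/\hat\sigma_i\le4sa .
\end{equation}
Some design has $\hat\alpha_i\ge1/k$. It must be large, so $\max_i\hat\alpha_i/\hat\sigma_i\ge1/(ks)$. Let $\hc$ maximize $\hat\alpha_i/\hat\sigma_i$ over $i\ne\hb$. By (\ref{plug}),
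\begin{equation}\label{pair}
\frac{\hat\alpha_\hb}{\hat\sigma_\hb}=\max_i\frac{\hat\alpha_i}{\hat\sigma_i},\qquad
\frac{\hat\alpha_\hc}{\hat\sigma_\hc}\ge\frac1{\sqrt k}\,\frac{\hat\alpha_\hb}{\hat\sigma_\hb}.
\end{equation}
Both ratios are at least $1/(k^{3/2}s)>4sa$, so $\hb$ and $\hc$ are large. For a small design, (\ref{share}) gives
\[
Y_i\ge\frac T4\,\frac{\hat\alpha_i}{\hat\beta_i}=\frac T4\,\frac{\hat\alpha_\hc}{\hat\beta_\hc}
=\frac T4\,\frac{\hat\alpha_\hc}{\hat\sigma_\hc}\,\frac{\delta_\hc^2}{\hat\sigma_\hc}\ge\frac{T\delta_\hc^2}{4k^{3/2}s^2}\ge a^2T\delta_\hc^2 .
\]
\hfill$\square$

\section{Proof of Lemma \ref{window}}

For $T=q\ell$, put $V_i(r)=\sum_{l\le r}(X_{i,l}-\mu_i+2i/\sqrt\ell)$. Suppose that
\begin{equation}\label{tube}
|V_i(r)|\le aq\sqrt\ell/2\qquad\text{for all }i\text{ and }\ell\le r\le T .
\end{equation}
For large $n$ we have $aT\ge\ell$, and then $|\bar X_i(r)-\mu_i+2i/\sqrt\ell|\le1/(2\sqrt\ell)$ for $r\in[aT,T]$. Since $\mu_i\ge\mu_j$ for $i<j$, this implies (\ref{sep}).

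Divide the first $T$ samples of each design into $q$ blocks of length $\ell$. Call a block \emph{good} if $V_i$ changes by at most $a\sqrt\ell/8$ over the whole block, and by at most $K\sqrt\ell$ over each of its initial segments. By the central limit theorem, the probability of the first requirement has a positive limit as $\ell\to\infty$. By Kolmogorov's inequality, the second fails with probability at most $\sigma_i^2/(K-2k)^2$. So we can fix $K$ and $p_0\in(0,1/2)$ such that each block is good with probability at least $p_0$ for all large $\ell$.

Suppose that blocks $2,\dots,q$ of all designs are good, and that
\begin{equation}\label{first}
|V_i(\ell)|\le aq\sqrt\ell/8\qquad\text{for all }i.
\end{equation}
Then $|V_i(r)|\le(aq/4+K)\sqrt\ell$ for $\ell\le r\le T$, so (\ref{tube}) holds for large $n$.

Let $\ell$ range over the powers of $q$ with $q\ell\in[n^{1/4},n^{1/2}]$. For large $n$, their number lies between $\log n/(5\log q)$ and $\log n$. By the sub-Gaussian tail bound, (\ref{first}) fails for at least one of them with probability at most $2ke^{-cq^2}\log n$. Take $c_2=1/(2k\log(1/p_0))$. For each $\ell$, blocks $2,\dots,q$ of all designs are good with probability at least $p_0^{kq}\ge(\log n)^{-1/2}$. These events involve the disjoint index ranges $(\ell,q\ell]$, so they are independent. The probability that no $T$ works is therefore at most
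\[
2ke^{-cq^2}\log n+\exp\Big(-\frac{\sqrt{\log n}}{5\log q}\Big)\le\frac1{\log n}
\]
for large $n$. \hfill$\square$

\section{Proof of Theorem \ref{main}}\label{pfmain}

Let $\gamma$ be one quarter of the smallest nonzero difference between two means, and let $L=\log\log n$.

\textit{Proof of (i).} For $R\ge2$, let $G(R)$ be the event that $|\bar X_i(r)-\mu_i|\le\gamma$ and $S_i(r)\in[1/s,s]$ for all $i$ and all $r\ge R$. The samples are sub-Gaussian and their squares are sub-exponential. Chernoff bounds, summed over $r$, give
\[
\PP(G(R)^c)\le Ce^{-R/C}.
\]
On $G(R)$, the selection is correct if every design has at least $R$ samples at termination. We use two further observations on $G(R)$, valid whenever $R\le\theta\Lambda$.
\begin{itemize}
\item[(O1)] If $\Lambda\le aT$ and none of $F_1^\kappa(\Lambda),\dots,F_k^\kappa(\Lambda)$ occurs, then condition (a) of Lemma \ref{level} holds. Indeed, $G(R)$ covers the designs with $N_i\ge R$. The others have $\hat\sigma_i\ge(N_i/\Lambda)^{\kappa/2}\ge N_i/\Lambda$, so $W_i\le\Lambda$.
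\item[(O2)] There is a constant $C_0\ge1$ such that $\delta_i^2\le C_0(1+\hat\mu_i^2)$ whenever $N_\hb\ge R$. In that case, if $N_i<R$ and $Y_i\ge C_0\Lambda$, then $F_i^1(\Lambda)$ occurs, because $\hat\sigma_i^2=N_i\delta_i^2/Y_i$.
\end{itemize}
We also use the inequality
\begin{equation}\label{exp}
e^{-y}\le(z/y)^z\qquad(y,z>0).
\end{equation}

\textbf{Distinct means.} Let $\kappa=2$ if $k=2$, and $\kappa=1$ otherwise. Put
\[
T=\lfloor n/k\rfloor\le\tau,\qquad \Lambda=T\min\{a,\,4a^2\gamma^2/C_0\},\qquad R=\theta\Lambda .
\]
If $n_0>R$, then $\rho\ge c$, and the bound is trivial for large $C$. Assume that $n_0\le R$.

Suppose that $G(R)$ occurs and no $F_i^\kappa(\Lambda)$ occurs. Condition (a) of Lemma \ref{level} holds by (O1), and condition (b) holds by $G(R)$. Consider the iteration given by the lemma. If $k=2$, both designs are large. If $k\ge3$, then $\delta_\hc\ge2\gamma$, so every small design has $Y_i\ge C_0\Lambda$, and by (O2) it has $N_i\ge R$. In both cases the selection is correct. Hence
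\begin{equation}\label{incl}
\{\text{false selection}\}\subset G(R)^c\cup\bigcup_iF_i^\kappa(\Lambda).
\end{equation}
Lemma \ref{small} and (\ref{exp}) with $z=\kappa\nu/2$ give $\PFS_n\le(Cn_0/n)^{\kappa\nu/2}$.

\textbf{Ties.} With $q$ from Lemma \ref{window}, put $\Lambda_1=a^2q/C_0$, $\Lambda_2=n^{1/8}$ and $R=\theta\Lambda_1$. We may assume that $n$ is large and $n_0\le R$, since otherwise $\rho\ge c$. In particular, $n_0\le L$. Suppose that
\begin{itemize}
\item $G(R)$ occurs, and (\ref{sep}) holds for some $T\in[n^{1/4},n^{1/2}]$;
\item none of $F_1^1(\Lambda_2),\dots,F_k^1(\Lambda_2)$ occurs;
\item $F_j^1(\Lambda_1)$ does not occur for at least one $j\le m$.
\end{itemize}
By (O1) with $\Lambda_2$, condition (a) of Lemma \ref{level} holds for every horizon of at least $n^{1/4}$.

First apply the lemma with horizon $T$. Condition (b) follows from (\ref{sep}), which also gives $\delta_\hc^2\ge q/T$. So every small design has $Y_i\ge a^2q=C_0\Lambda_1$ in the resulting iteration. By (O2), design $j$ has at least $R$ samples by iteration $T\le n^{1/2}$.

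Next apply the lemma with horizon $T'=\lfloor n/k\rfloor$. A design can now be large only from iteration $aT'>n^{1/2}$ on. A large leader therefore has $\hat\mu_\hb\ge\hat\mu_j\ge\mu_m-\gamma$, which forces $\hb\le m$. No other design has the same true mean as this leader. Hence (b) holds and $\delta_\hc\ge2\gamma$. In the resulting iteration, every small design has $Y_i\ge4a^2\gamma^2T'\ge C_0\Lambda_2$. By (O2), all designs have at least $R$ samples, so the selection is correct.

The events $F_j^1(\Lambda_1)$ are independent across designs. Thus
\[
\PFS_n\le Ce^{-R/C}+e^{-L}+2k\Big(\frac{Cn_0}{n^{1/8}}\Big)^{\nu/2}+2^m\Big(\frac{Cn_0}{\Lambda_1}\Big)^{m\nu/2}\le\Big(\frac{Cn_0}{L}\Big)^{m\nu/2},
\]
where we used (\ref{exp}) with $z=m\nu/2$ for the first two terms. Since $n_0\le L$, this proves (i).

\medskip
\textit{Proof of (ii).} As in \cite{wu}, we keep some designs from being sampled by making their initial variances small. Call design $i$ \emph{regular} if, for all $r\ge2$,
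\begin{equation}\label{reg}
|\bar X_i(r)-\mu_i|\le\gamma,\qquad \frac1K\le S_i(r)\le K,\qquad r(\bar X_i(r)-\mu_i)^2\le K\log\log(r+16).
\end{equation}
For a sufficiently large constant $K\ge1$, this event has positive probability. To see this, use the strong law to choose $r_0$ such that, with positive probability, $|\sum_{r_0<l\le r}(X_{i,l}-\mu_i)|\le\gamma(r-r_0/2)$ for all $r>r_0$. Independently, the first $r_0$ samples all lie within $\gamma/2$ of $\mu_i$ with positive probability. Together these give the first condition in (\ref{reg}). The other two hold almost surely for some finite $K$, by the strong law and the law of the iterated logarithm.

Sample means of regular designs differ by at most $D=\mu_1-\mu_k+2\gamma$. Put $x_0=\mu_k-\gamma-2D-1$. For $0<w\le1$, let $Q_i(w)$ be the event that
\[
X_{i,1}\in[x_0-2,x_0-1]\qquad\text{and}\qquad |X_{i,l}-X_{i,1}|\le w\quad(2\le l\le n_0).
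\]
Then $\PP(Q_i(w))\ge(cw)^\nu$. On this event, $\bar X_i(n_0)\le x_0$ and $S_i(n_0)\le w$.

We will choose a proper subset $\mathcal A$ of the designs with $1\in\mathcal A$. Consider the event that $Q_i(w)$ occurs for all $i\in\mathcal A$ and all other designs are regular. Its probability is at least $(cw)^{|\mathcal A|\nu}$. If no member of $\mathcal A$ is sampled in the iterations $t<n$, the selection is false. Suppose instead that $t<n$ is the first iteration in which some $i\in\mathcal A$ is sampled. In that iteration the leader is regular, and
\begin{equation}\label{frozen}
\delta_i\ge2D+1,\qquad \hat\sigma_i\le K,\qquad\hat\beta_i\le w^2,\qquad Y_i\ge n_0/w^2 .
\end{equation}
Put $\lambda=(t+1)/\sum_j\hat\beta_j$. Under OCBA and OCBA-1, sampling $i$ requires
\begin{equation}\label{need}
(t+1)\hat\alpha_i\ge n_0,\qquad\text{that is,}\qquad Y_i\le\lambda .
\end{equation}
For OCBA-1 this holds because the numbers $(t+1)\hat\alpha_j-N_j$ sum to one.

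\textbf{Two designs.} Take $\mathcal A=\{1\}$ and $w=n_0/(2Kn)$. For OCBA-D and OCBA-2, (P2) gives $n_0/w\le W_1\le W_2\le Kn$. For the other two rules, (\ref{need}) gives $n_0\le n\hat\sigma_1/\hat\sigma_2\le nKw$. Both are contradictions.

\textbf{Three or more designs.} If the means are distinct, take $\mathcal A=\{1\}$ and $\Lambda=n$, and let $\hc$ be any regular non-leader. If there are ties, take $\Lambda=L$ and $\mathcal A=\{1,\dots,m\}$, except that for OCBA we take $\mathcal A=\{1,\dots,m+g-2\}$. The leader then has true mean $\mu_{m+1}$, and we let $\hc$ be another regular design with that mean. In all cases put
\[
w^2=\frac{c_3n_0}{n_0+\Lambda},\qquad\text{where}\quad 0<c_3\le\min\Big\{1,\frac1{2K^2D^2}\Big\}.
\]
Let $N=\min\{N_\hb,N_\hc\}$. By (\ref{reg}) and (\ref{plug}),
\[
N\delta_\hc^2\le C\Lambda,\qquad \min\{\hat\beta_\hb,\hat\beta_\hc\}\ge\frac1{K^2\delta_\hc^2}\ge2w^2 .
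\]
Thus $Z_\hc$ and $Y_*=\min\{Y_\hb,Y_\hc\}$ are both at most $K^2N\delta_\hc^2\le C\Lambda$. We show that $Y_i\le C\Lambda$ under each rule, with $C$ independent of $c_3$.
\begin{itemize}
\item Under OCBA-D, $Y_i\le Y_*$.
\item Under OCBA-2, $Z_i\le Z_\hc$. Since $\delta_i\ge2\delta_\hc$,
\[
\frac1{Z_\hc}\le\frac1{Z_i}=\frac1{Y_i}+\frac{\hat\sigma_\hb^2}{N_\hb\delta_i^2}\le\frac1{Y_i}+\frac1{4Z_\hc},
\]
so $Y_i\le4Z_\hc/3$.
\item Under OCBA-1, $\lambda\hat\beta_j-N_j\le\lambda\hat\beta_i\le\lambda\hat\beta_j/2$ for $j\in\{\hb,\hc\}$. Hence $Y_i\le\lambda\le2Y_*$.
\item Under OCBA, $Y_i\le\lambda\le(t+1)K^2\delta_\hc^2$. This is at most $Cn$, which settles the case of distinct means. With ties, $\{\hb,\hc\}$ has been the same pair in all iterations so far, and $\delta_\hc\le2\gamma$ has been the smallest gap to the leader. So all $\hat\beta_j$ were at most $\sqrt kK^2/\delta_\hc^2$, and both members of the pair had $\hat\alpha_j\ge k^{-3/2}K^{-4}$. The rule then gives $t+1\le CN$, which also holds at $t=kn_0$. Hence $Y_i\le CN\delta_\hc^2\le C\Lambda$.
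\end{itemize}
For small $c_3$, this contradicts the bound $Y_i\ge\Lambda/c_3$ from (\ref{frozen}). Therefore $\PFS_n\ge(cw)^{|\mathcal A|\nu}$, which proves (ii).

For Remark \ref{known}, note that the argument for ties uses $Q_i(w)$ only through (\ref{frozen}) and $\bar X_i(n_0)\le x_0$. With known variances, these hold on the event $\bar X_i(n_0)\le x_0-\sigma_i/w$. For Gaussian samples, this event has probability at least $e^{-Cn_0/w^2}\ge e^{-C'(n_0+L)}$. \hfill$\square$

\section{Proof of Theorem \ref{exact}}

In this proof, constants may depend on $n_0$. For a design $j$, let $p$ be the best of the other designs. Define $\beta_i$, $B$, $\alpha_i$ and $\eta$ for the problem without design $j$. Define $\psi_j$ as in the theorem, with $p$ in place of $2$, so that $\psi_1=\psi$.

Write the first $n_0$ samples of design $j$ as $x\mathbf 1+v/\sqrt n$ with $v\perp\mathbf 1$, and put $y=|v|^2/\nu$. Their sample mean is $x$ and their sample variance is $y/n$.

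\medskip
\noindent\textbf{Claim.} \emph{Fix $j$, $x$ and $v$, with $x\notin\{\mu_1,\dots,\mu_k\}$ and $y\notin\{0,\psi_j(x)\}$. For almost every realization of the remaining samples and all large $n$, the algorithm selects design $1$ if $y>\psi_j(x)$, and design $p$ if $y<\psi_j(x)$.}

\medskip
\textit{The claim implies the theorem.} Consider (\ref{incl}). The event $G(R)^c$ is exponentially unlikely. By Lemma \ref{small} with $n_0+1$ in place of $n_0$, the part of $F_j^1(\Lambda)$ with $r>n_0$ has probability $O(n^{-(\nu+1)/2})$. The part with $r=n_0$ is contained in
\[
H_j=\big\{nS_j^2(n_0)\le C_1\big(1+\bar X_j(n_0)^2\big)\big\}
\]
for a constant $C_1$, which we also take so large that $\psi(x)\le C_1(1+x^2)$. The events $H_j$ are independent and have probability $O(n^{-\nu/2})$. Hence, for $i\ne1$,
\[
\PP(\text{select }i)=\sum_j\PP(\text{select }i,\,H_j)+o(n^{-\nu/2}).
\]
By a change of variables,
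\[
n^{\nu/2}\PP(\text{select }i,\,H_j)=\sqrt{n_0}\iint_{y\le C_1(1+x^2)}\PP(\text{select }i\mid x,v)\prod_{l=1}^{n_0}f_j\Big(x+\frac{v_l}{\sqrt n}\Big)\,dv\,dx .
\]
The integrand is at most $A^{n_0}e^{-n_0x^2/A}$, which is integrable over this region. If $j\ne1$, then $p=1$. By the claim and dominated convergence, the limit is therefore zero unless $j=1$ and $i=2$. In that case the limit is $\sqrt{n_0}\iint_{y<\psi(x)}f_1(x)^{n_0}dv\,dx$, which is positive. The volume formula in (\ref{ball}) gives (i). Since only design 2 contributes, (ii) follows.

\medskip
\textit{Proof of the claim.} Fix the remaining samples. From now on, constants may depend on them and on $x$ and $y$. The sample means do not depend on $n$. Moreover, $(r-1)S_j^2(r)$ equals $\nu y/n$ plus the value it has when $v=0$. So, almost surely and uniformly in $n$:
\begin{itemize}
\item $\bar X_i(r)\to\mu_i$ and $S_i(r)\to\sigma_i$ as $r\to\infty$, and all these quantities are bounded;
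\item $S_i(r)\ge c$ for all $r\ge n_0$ with $(i,r)\ne(j,n_0)$.
\end{itemize}
In particular, unless $(i,N_i)=(j,n_0)$,
\begin{equation}\label{bdd}
W_i\le CN_i,\qquad\text{and}\qquad \hat\beta_i\ge c,\quad Y_i\le CN_i\quad\text{if }i\ne\hb .
\end{equation}
Let $\zeta\le\infty$ be the first iteration in which $j$ is sampled, ignoring termination. It suffices to argue along subsequences, so we assume that $\zeta/n\to z\in[0,\infty]$. Put $t_0=\lceil n^{2/3}\rceil$.

\textbf{Step 1: the other designs are sampled early.} Let $T/\sqrt n\to\infty$. Designs with bounded counts have $W_i=O(\sqrt n)$, so Lemma \ref{level} applies for large $n$. By (\ref{bdd}), in some iteration $t\in[aT,T)$ every design has at least $cT$ samples, with the exception of $j$ if $t\le\zeta$. In the exceptional case $j$ is not the leader, so $x<\mu_p$.

Taking $T=\lfloor n/k\rfloor$ shows that design 1 is selected if $z=0$. Taking $T=t_0$ shows that $N_i^{(t_0)}\ge cn^{2/3}$ for $i\ne j$, and that $z=0$ if $x>\mu_p$. This proves the claim for $x>\mu_p$, where $\psi_j(x)=0$.

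Assume from now on that $d=\mu_p-x>0$. Uniformly over the iterations $t\in[t_0,\zeta]$, we have
\begin{equation}\label{state}
\hb=p,\qquad (\hat\mu_i,\hat\sigma_i,\hat\beta_i)=(\mu_i,\sigma_i,\beta_i)+o(1)\quad(i\ne j),\qquad
\hat\beta_j=(1+o(1))\frac{y}{nd^2}.
\end{equation}

\textbf{Step 2: (\ref{state}) holds in iteration $\zeta$ even if $\zeta<t_0$.} It suffices to show that $N_i^{(\zeta)}\to\infty$ for all $i\ne j$.

Consider OCBA-D and OCBA-2. Suppose that a non-leader $\hc$ with $W_\hc\to\infty$ is sampled in an iteration $t\le\zeta$. By (P2), $W_\hb\to\infty$. So each of $\hb$ and $\hc$ either is $j$ or has a count tending to infinity. Hence $\delta_\hc\ge c$ and $Z_\hc\to\infty$. By (P2) and (\ref{bdd}), $N_i^{(t)}\to\infty$ for all $i\ne j$.

If $j$ is not the leader in iteration $\zeta$, apply this with $\hc=j$. If it is the leader, (P1) gives a design $i\ne j$ with $N_i^{(\zeta)}\to\infty$. Its sample mean is below $x$, so $\mu_i<x$. For large $n$, it was therefore not the leader when it was last sampled, and we apply the argument with $\hc=i$.

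Now consider OCBA. By (\ref{plug}), $\hat\alpha_j\le C\hat\sigma_j$ in iteration $\zeta$, whether or not $j$ leads. So $\zeta\ge c\sqrt n$. Fix a large integer $r$, and choose an iteration in $[\zeta/2,\zeta)$ in which no design with fewer than $r$ samples is sampled. All such designs have $\hat\alpha_i=o(1)$ in that iteration. By (\ref{pair}), the leader and some non-leader $\hc$ have $\hat\alpha_i/\hat\sigma_i\ge c$. Each of these two therefore either is $j$ or has at least $r$ samples. For large $r$ this gives $\delta_\hc\ge c$, and so $\sum_i\hat\beta_i=\hat\beta_\hc/\hat\alpha_\hc\le C$. By (\ref{bdd}), every non-leader $i\ne j$ has $\hat\alpha_i\ge c$, so it also has at least $r$ samples. Since $r$ is arbitrary, the step is complete.

\textbf{Step 3: $z=\psi_j(x)/y$.} Under OCBA, design $j$ is first sampled when $(t+1)\hat\alpha_j\ge n_0+1$. By (\ref{state}), $\hat\alpha_j=(1+o(1))y/(nBd^2)$ for $t\in[t_0,\zeta]$ and for $t=\zeta$. The assertion follows.

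Under OCBA-D, $Y_j=(1+o(1))nn_0d^2/y$ in these iterations. In iteration $\zeta$,
\[
Y_j\le\min_{i\ne j}Y_i\le(1+o(1))\,\zeta/B,
\]
so $z\ge n_0Bd^2/y$. Between $t_0$ and $\zeta$, a design $i$ is sampled only if $Y_i\le Y_j$. Thus $N_i\le\beta_inn_0d^2/y+o(n)$ up to iteration $\zeta$. Summing over $i\ne j$ gives the reverse inequality.

Under OCBA-2, put $u_i=N_i/\alpha_i$ for $i\ne j$. For $i\notin\{j,p\}$, put $\omega_i=(\alpha_i\sigma_p)^2/(\alpha_p\sigma_i)^2$. By (\ref{gj}), these weights sum to one. By (\ref{gj}) and (\ref{state}),
\begin{equation}\label{zz}
Z_i=(1+o(1))\,\eta u_p\,\phi_i(u_i/u_p),\qquad
Z_j=(1+o(1))\,\frac{d^2u_p}{yu_p/(nn_0)+\sigma_p^2/\alpha_p},
\end{equation}
where $\phi_i$ is a fixed, continuous and strictly increasing function with $\phi_i(1)=1$. We use two facts about the iterations $t\in[t_0,\zeta]$ and $t=\zeta$.
\begin{itemize}
\item If $p$ is sampled, then $u_p^2\le(1+o(1))\sum_i\omega_iu_i^2$. Here $W_j=O(\sqrt n)$ is negligible, since the other counts are at least $cn^{2/3}$.
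\item If $\hc\ne p$ is sampled, then $\sum_i\omega_iu_i^2\le(1+o(1))u_p^2$. So $u_i\le(1+o(1))u_p$ for some $i\notin\{j,p\}$, and the minimality of $Z_\hc$ gives
\begin{equation}\label{zc}
Z_\hc\le(1+o(1))\,\eta u_p .
\end{equation}
If $\hc\ne j$, this implies $u_\hc\le(1+o(1))u_p$.
\end{itemize}
Let $t\le\zeta$ with $t=O(n)$. Apply these facts to the last iteration before $t$ in which each design was sampled, noting that a design not sampled since $t_0$ has count $o(n)$. In iteration $t$ we obtain
\[
u_i\le u_p+o(n),\qquad u_p^2\le\sum_i\omega_iu_i^2+o(n^2).
\]
Since the weights are positive and $\sum_{i\ne j}\alpha_iu_i=t-n_0$, it follows that
\begin{equation}\label{fluid}
u_i=t+o(n)\qquad\text{for all }i\ne j.
\end{equation}

If $z<\infty$, combine (\ref{zz}), (\ref{zc}) and (\ref{fluid}) at $t=\zeta$, where $\hc=j$. This gives $d^2/\eta\le yz/n_0+\sigma_p^2/\alpha_p$, so $z\ge\psi_j(x)/y$. Conversely, let $0<z'<z$. By (\ref{fluid}), some $\hc\notin\{j,p\}$ is sampled in an iteration $t=z'n+o(n)$. In that iteration, $Z_j\ge Z_\hc=(1+o(1))\eta u_p$. Then (\ref{zz}) gives $z'\le\psi_j(x)/y$. Hence $z=\psi_j(x)/y$.

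\textbf{Step 4: the final selection.} If $z>1$, then $t_0\le\tau\le\zeta$, and $p$ is selected by (\ref{state}). The case $z=0$ was settled in Step 1. Let $0<z<1$. It remains to show that $N_j^{(\tau)}\to\infty$, since all counts then diverge and design 1 is selected.

After iteration $\zeta$, all $\hat\sigma_i$ are bounded above and away from zero. The leader is $p$ or $j$, and the gaps between the designs other than $j$ are bounded away from zero. By (\ref{plug}), $\hat\beta_i\le C\hat\beta_j$ for all $i$, so $\hat\alpha_j\ge c$.

Under OCBA, (\ref{state}) gives $\sum_iN_i^{(\zeta+1)}\le zn+o(n)<n$. So iteration $\zeta+1$ is executed, and it raises $N_j$ to at least $\lfloor c\zeta\rfloor$.

For the other two rules, fix $r$. We show that $j$ is sampled in each of the $r$ iterations after $\zeta$, in which $N_j$ is bounded. Under OCBA-D, this holds because $N_j/\hat\alpha_j=O(1)$, whereas $N_i/\hat\alpha_i\to\infty$ for $i\ne j$. Under OCBA-2, if $j$ leads, it is sampled because $W_j=O(1)$ and $W_p\to\infty$. Suppose that $p$ leads. The inequality $W_p^2\ge\sum_{i\ne p}W_i^2$ held in iteration $\zeta$, when $W_j$ had order $\sqrt n$. By induction only $W_j$ has changed since then, and it is now $O(1)$, so the inequality still holds. As $Z_j\le Y_j=O(1)$ and all other $Z_i$ tend to infinity, $j$ is sampled. Since $r$ is arbitrary, the claim follows. \hfill$\square$

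\section{Proof of Theorem \ref{um}}

The inequality $(w^2-1)/2\ge\log w$ gives $\widehat{\rm kl}_i\ge\delta_i^2/(2\hat\sigma_\hb^2)$. Therefore
\[
h_u\le\frac{2k\hat\sigma_\hb^2}{\min_{i\ne\hb}\delta_i^2}.
\]
Fix $\epsilon\in(0,1)$, and take $\gamma$ and $K\ge\sigma_2$ as in Section \ref{pfmain}. Consider the event that design 2 is regular and that the first $n_0+1$ samples of every other design lie below $\mu_2-\gamma-K\sqrt{2k/\epsilon}$. Its probability is positive and does not depend on $n$. Independently, $U_u>\epsilon/u$ holds for all $1\le u\le n$ with probability
\[
\prod_{u=1}^n(1-\epsilon/u)\ge c_\epsilon n^{-\epsilon}.
\]
Suppose that both events occur. Whichever design is sampled in step $0$, induction shows that in every later step design 2 leads, $h_u\le\epsilon$, and design 2 is sampled. Hence, for some $c'_\epsilon>0$,
\[
\PFS_n\ge c'_\epsilon n^{-\epsilon},\qquad \CR_n\ge c'_\epsilon n^{-\epsilon}(\mu_1-\mu_2)(n-kn_0-1).
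\]
Since $\epsilon$ is arbitrary, $\PFS_n\le1$ and $\CR_n\le(\mu_1-\mu_k)n$, the theorem follows. \hfill$\square$

\end{document}
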